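# When Self-Compatibility Suffices: Error Guarantees for Causal Discovery on Linear Gaussian Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-compatibility evaluates a causal discovery algorithm by checking whether the graphs it learns on different subsets of variables fit together. It was introduced as a necessary condition for good performance. We prove a converse for algorithms that output partial ancestral graphs. The algorithm is tested on linear Gaussian models with hidden variables, drawn from a distribution that reaches all graphs and all parameters. Each run receives an independent sample from which names, units and signs have been removed. For every $\delta>0$ there is an $\varepsilon>0$, depending only on $\delta$ and the test distribution, with the following property. Any algorithm that contradicts itself with probability at most $\varepsilon$, and outputs one particular four-node graph with probability at least $\delta$, returns the true partial ancestral graph with probability at least $1-\delta$. We do not assume that the outputs fit the data in any way. We also show that the result fails if the runs share their sample or see the units. The guarantee is an average over the test distribution, and $\varepsilon$ is not explicit.

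## 1 INTRODUCTION

Causal discovery algorithms are hard to evaluate because the true graph is seldom known. Faller et al. (2024) proposed to run an algorithm on several subsets of the variables and to ask whether the outputs are margins of one causal graph. A correct algorithm passes this test. In their simulations, the degree of failure was also correlated with the distance to the true graph. They left open whether a good score can guarantee good performance, and expected that this would need further assumptions.

There is a good reason for doubt. Their graphical score compares outputs only with other outputs. It never checks that a missing edge corresponds to an independence in the data, or that an arrow corresponds to anything at all. An algorithm could seemingly maintain a coherent fiction on all subsets.

In this paper we show that, across a rich population of linear Gaussian models, it cannot. We need two conditions, and neither refers to ground truth. The runs must be *blind*: each gets a fresh sample, without names, units or signs. The algorithm must also *commit*: it must sometimes output a specified small graph, rightly or wrongly. Under these conditions, self-compatibility forces the algorithm to reproduce the output of FCI with an independence oracle (Spirtes et al., 2000; Zhang, 2008). The rule that graphical separation should match conditional independence thus follows from stability across subsets of variables.

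**Our contributions.** All results concern algorithms that output partial ancestral graphs, and linear Gaussian test distributions that satisfy Assumption 1.

- We prove that a nearly self-compatible blind algorithm that commits to three-node chains rarely reports a false cause (Theorem 1).
- We prove that if it commits to the four-node diamond, it rarely makes any error (Theorem 2). Both bounds are uniform over all measurable algorithms and all sample sizes.
- We show that Theorem 2 fails with shared samples, with visible units, or with chains in place of diamonds (Proposition 1).

### 1.1 Motivational Example

We first describe a coherent fiction. Compute a number from each data column, such as its variance. Use it to place the variables in three bins and to sort each bin. Introduce hidden nodes $h_1,h_2$ and output the margin of the graph

$$h_1\to[\text{bin 1}]\to h_2,\qquad h_1\to[\text{bin 2}]\to h_2,\qquad h_2\to[\text{bin 3}],$$

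where each bracket is a directed path in sorted order. Dropping a variable only shortens a path, so the outputs are perfectly compatible. They contain directed edges even if all variables are independent.

Blind runs remove the sorting key, so the algorithm has to work with correlations. Suppose it declares that $z$ separates $x$ from $y$ whenever their three correlations lie in some small box. Present it with two such variables $z_1,z_2$. In a graph, two single separators are ordered, with one closer to $x$ and the other closer to $y$. The runs on $\{x,z_1,z_2\}$ and $\{y,z_1,z_2\}$ must agree on this order.

Now exchange the correlations $\rho_{yz_1}$ and $\rho_{yz_2}$. The second run reverses its answer, while the first notices nothing. Hence the algorithm contradicts itself. The exchange is not available on the surface $\rho_{xy}=\rho_{xz}\rho_{zy}$, where the declared separation is true.

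## 2 BLIND SELF-COMPATIBILITY

**Notation.** For a directed acyclic graph (DAG) $G$ with nodes $V$, we write $\mathrm{Pa}$ for parents, $\mathrm{An}$ for ancestors (including the nodes themselves) and $u\perp v\mid Z$ for $d$-separation. A *trek* is a path without colliders. Two nodes are *dependent* if a trek joins them. The appendix consists of Sections A1 and A2.

**Causal models.** A linear Gaussian model on $G$ is given by

$$X_v=\sum_{u\in \mathrm{Pa}(v)}\beta_{uv}X_u+N_v,\qquad N_v\sim\mathcal N(0,\omega_v)\text{ independent}.$$

Its parameter $\theta=(\beta,\omega)$ consists of real coefficients and positive variances. We write $\Sigma_S$ for the covariance matrix of $S\subseteq V$.

The partial ancestral graph (PAG) of $G$ on $S$ is denoted $L(G,S)$, and we do not consider selection bias. We identify $L(G,S)$ with the list of $d$-separations of $G$ within $S$. For a PAG $H$, the latent PAG $L(H,S)$ is the restriction of this list. If a PAG has a directed edge $u\to v$, then $u\in\mathrm{An}(v)$ in every DAG with that PAG.

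**Definition 1 (chain and diamond).** We call $x-z-y$ a *chain* with *middle* $z$ if $x$ and $y$ are dependent and $x\perp y\mid z$. The PAG on these three nodes is then that of $x\to z\to y$, and we also call this PAG a chain. A *diamond* is the PAG of the DAG with edges $t\to a\to y$ and $t\to b\to y$, under any labelling.

**Definition 2 (blind run).** An *algorithm* $\mathcal A$ has a sample size $m\ge2$ and maps data matrices to PAGs or to a failure symbol. It is measurable and may be randomized. A *blind run* on $S$ proceeds as follows.

1. Draw $m$ fresh samples from $\mathcal N(0,\Sigma_S)$.
2. Scale each column to unit norm and multiply it by an independent uniform sign.
3. Give the columns to $\mathcal A$ without names, in uniformly random order.
4. Translate the output back to $S$.

We allow $m=\infty$, in which case $\mathcal A$ receives the correlation matrix with random signs and order.

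**Assumption 1 (rich test distribution).** The tuple $(G,\theta,T,S)$, with $S\subseteq T\subseteq V$, is drawn from a distribution $\pi$. Here $T$ is the set of observed variables. For every DAG $G$ and nonempty $S\subseteq V$, the triple $(G,V,S)$ has positive probability, up to isomorphism. Given $(G,T,S)$, the parameter $\theta$ has an almost everywhere positive density.

For example, one can use Erdős–Rényi DAGs of geometrically distributed size, with Gaussian coefficients, log-normal variances and uniformly random subsets.

**Definition 3 (incompatibility, commitment and error).** Let $\hat H_T$ and $\hat H_S$ be the outputs of two independent blind runs on $T$ and $S$. We set

$$\mathrm{inc}(\mathcal A)=\Pr[L(\hat H_T,S)\ne\hat H_S],\qquad \mathrm{err}(\mathcal A)=\Pr[\hat H_T\neq L(G,T)],$$

$$\mathrm{com}_3(\mathcal A)=\Pr[\hat H_S\text{ is a chain}],\qquad \mathrm{com}_4(\mathcal A)=\Pr[\hat H_S\text{ is a diamond}].$$

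A failure symbol counts as a disagreement.

Only $\mathrm{err}$ compares an output with the true graph. For algorithms that never fail, $\mathrm{inc}$ is at most the expected graphical score $\kappa^G$ of Faller et al. (2024), computed from blind runs.

### 2.1 Does a Small Score Imply a Small Error?

**Theorem 1 (chains exclude false causes).** Let $\pi$ satisfy Assumption 1. For every $\delta>0$ there is an $\varepsilon=\varepsilon(\pi,\delta)>0$ such that the following holds for every algorithm $\mathcal A$. If $\mathrm{inc}(\mathcal A)\le\varepsilon$ and $\mathrm{com}_3(\mathcal A)\ge\delta$, then with probability at least $1-\delta$, every directed edge $u\to v$ of $\hat H_T$ satisfies $u\in\mathrm{An}_G(v)$.

**Theorem 2 (diamonds force correctness).** Let $\pi$ satisfy Assumption 1. For every $\delta>0$ there is an $\varepsilon=\varepsilon(\pi,\delta)>0$ such that every algorithm $\mathcal A$ satisfies

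$$\mathrm{inc}(\mathcal A)\le\varepsilon\ \text{ and }\ \mathrm{com}_4(\mathcal A)\ge\delta\quad\Longrightarrow\quad \mathrm{err}(\mathcal A)\le\delta .$$

The hypotheses can be met for all small $\delta$. For FCI with consistent tests and $m\to\infty$, the incompatibility tends to zero and both commitments tend to positive constants.

Theorem 2 also shows that ground truth is not needed as a training signal. Any procedure that drives $\mathrm{inc}$ to zero while keeping $\mathrm{com}_4$ bounded below drives $\mathrm{err}$ to zero.

Faller et al. (2024) also raised the question of how many distributions falsify an algorithm. Letting $\delta\to0$ in Theorem 2 gives a qualitative answer.

**Corollary 1 (uniqueness of FCI).** Under Assumption 1, let $\mathrm{com}_4(\mathcal A)>0$. Then one of the following holds.

1. The blind run $\hat H_T$ almost surely agrees with oracle FCI.
2. For some DAG and a set of faithful parameters of positive Lebesgue measure, two blind runs contradict each other with positive probability.

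### 2.2 Which Conditions Are Needed?

Some commitment is necessary, since always returning the empty graph is perfectly compatible. Three other natural weakenings fail as well.

**Proposition 1.** Under Assumption 1:

1. Theorems 1 and 2 are false if the two runs share their sample.
2. They are false if the columns are not rescaled.
3. There is an algorithm with $m=\infty$, $\mathrm{inc}=0$, $\mathrm{com}_3>0$ and $\mathrm{err}>0$.

The original graphical score reuses one data matrix for all subsets. Part 1 gives a reason to split the sample instead.

## 3 FROM COMPATIBILITY TO INDEPENDENCE

This section states the steps that lead to both theorems. Their proofs are in Section A2. Fix a sequence of algorithms $\mathcal A_k$ with $\mathrm{inc}(\mathcal A_k)\to0$.

For a covariance matrix $\Sigma$, let $F_k(\Sigma)$ be the PAG that a blind run of $\mathcal A_k$ returns with probability above $1/2$. If there is none, let it be the PAG without separations. We say that $F_k$ *reports* the features of this PAG. The map $F_k$ commutes with relabelling. It is invariant under multiplying variables by nonzero constants.

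Consider a statement that depends on $k$ and on a point of an open subset of Euclidean space. It holds *generically* if its probability tends to one under one, and hence every, positive density. It holds *often* if its probability does not tend to zero. In the second case we pass to a subsequence on which that probability is bounded below. Lemmas 3–7 are to be read along a suitable subsequence.

**Lemma 1 (witness).** For each $G$ and $S$, a blind run equals $F_k(\Sigma_S)$ with probability tending to one. Generically in $\theta$, there is a DAG $G^*$ on a superset of $V$ with $F_k(\Sigma_S)=L(G^*,S)$ for all $S\subseteq V$.

We call $G^*$ a *witness* and write $\perp^*$ and $\mathrm{An}^*$ for its relations. So far it need not resemble $G$. The argument of Section 1.1 gives the first link.

**Lemma 2 (reported chains are true).** For every $G$, generically, every reported chain is a chain of $G$ with the same middle.

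Chains can be cut and concatenated. In this way, a commitment on a set of positive measure spreads to all parameters.

**Lemma 3 (low-order statements).** Suppose a chain is reported often for some DAG. Then for every $G$, generically, the witness and $G$ have the same dependent pairs in $V$. Moreover, every separation of $G$ by at most one node holds in the witness.

**Lemma 4 (alignment).** Suppose a chain is reported often for some DAG. Then for every $G$, generically, there is a witness such that for all $u,v\in V$:

1. if $u\in\mathrm{An}^*(v)$, then $u\in\mathrm{An}_G(v)$;
2. if $u\to v$ in $G$, and $u$ is a source or the only parent of $v$, then $u\in\mathrm{An}^*(v)$.

Theorem 1 follows from part 1. For Theorem 2 we need separations by two nodes. Let $\mathcal C$ be the set of correlation matrices on $(t,a,b,y)$ under which $t$ and $y$ are independent given $a,b$. Its coordinates are

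$$p=(p_a,p_b)=(\rho_{ta},\rho_{tb}),\qquad r=\rho_{ab},\qquad q=\text{the regression vector of }y\text{ on }(a,b).$$

We use three subfamilies, each with four coordinates:

$$\mathcal C_{\rm dia}=\{r=p_ap_b\},\qquad \mathcal C_{\rm ins}=\{p_b=0\},\qquad \mathcal C_{\rm ind}=\{r=0\}.$$

The first is the model of the diamond.

**Lemma 5 (reported diamonds are true).** Suppose a diamond is reported often for some DAG. Then a chain is reported often, and $t\perp y\mid a,b$ is reported often on $\mathcal C_{\rm dia}$.

**Lemma 6 (two parents).** Under the hypothesis of Lemma 5, the separation $t\perp y\mid a,b$ is reported generically on each of $\mathcal C$, $\mathcal C_{\rm dia}$, $\mathcal C_{\rm ins}$ and $\mathcal C_{\rm ind}$.

A node with many parents is a margin of a model in which the parents are merged two at a time. No further commitment is therefore needed.

**Lemma 7 (all graphs).** Under the hypothesis of Lemma 5, for every $G$, generically, $F_k(\Sigma_S)=L(G,S)$ for all $S\subseteq V$.

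## 4 RELATED WORK

We know of no published result that derives the correctness of a causal discovery algorithm from its outputs alone.

**Compatibility of causal models.** Faller et al. (2024) introduced self-compatibility and proved that algorithms are asymptotically compatible when their assumptions hold. They also noted that commitment matters. Our sorting example elaborates on their entropy ordering, and Reisach et al. (2021) showed how algorithms can exploit variances. Schkoda et al. (2025) test outputs on overlapping subsets by predicting an omitted dependence, building on the view of Janzing et al. (2023). Jahn and Janzing (2026) prove that true bivariate statements have positive expected compatibility score in random linear models, and regard a positive score as inconclusive. These works aim at falsification or statistical prediction. We give a sufficient condition for recovering the graph.

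**Comparing graphs with data.** Textor et al. (2016), Eulig et al. (2023) and Faller and Janzing (2026) evaluate a graph through the independences it implies. Lin and Zhang (2018) justify the standard design of causal learning from requirements of convergence to the truth. In both approaches, the criterion relates the output to the data or to the true graph. Our criterion does neither.

**Axiomatic characterizations.** Theorem 2 is similar in form to the quantitative versions of Arrow's theorem (Kalai, 2002; Mossel, 2012). Corollary 1 is similar to the characterization of single linkage clustering by Carlsson and Mémoli (2013).

**Proof ideas.** We deduce ancestry from minimal separators, as Claassen and Heskes (2011) do. We orient edges with two independent parents, as in Y-structures (Mani et al., 2006). Copying variables to reach a contradiction is the idea behind inflation (Wolfe et al., 2019). The algorithm in Proposition 1(3) is built from the closure graphs of Kocaoglu (2023).

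## 5 CONCLUSION

On a rich population of linear Gaussian models, blind self-compatibility and a minimal commitment suffice for recovering the PAG. Stability across samples and stability across variables together determine the algorithm.

The result has three limitations. It certifies an algorithm over a population, and does not certify an output on a single dataset. The proof is by contradiction and gives no numerical value of $\varepsilon$. Finally, we do not treat non-Gaussian models. There the shape of a marginal distribution can serve as a sorting key, so a blind run would have to hide more.

# Appendix

## A1 TOOLS

### A1.1 Separation

We use the following standard facts.

- $d$-separation satisfies the semigraphoid axioms, intersection and composition (Sadeghi and Lauritzen, 2014). By composition, separations between sets can be checked one pair of nodes at a time.
- Two nodes are $d$-connected given $Z$ exactly when some walk between them has all colliders in $Z$ and all non-colliders outside $Z$ (Koster, 2002).
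- An inclusion-minimal separator of $u,v$ lies in $\mathrm{An}(u,v)$ (Tian et al., 1998).
- For $Z\subseteq\mathrm{An}(u,v)$, the statement $u\perp v\mid Z$ is equivalent to separation in the moral graph of $\mathrm{An}(u,v)$. Separation in the moral graph of any ancestral set implies $d$-separation. A semigraphoid that contains the local Markov statements of $G$ contains all its $d$-separations (Lauritzen et al., 1990).
- A partial covariance vanishes for all $\theta$ exactly when the corresponding $d$-separation holds (Spirtes et al., 2000).

**Lemma A1.** The following hold in every DAG.

(a) Let $t,y\notin N\cup Z$. If $t\perp N\setminus Z\mid Z$ and $\{t\}\cup(Z\setminus N)\perp y\mid N$, then $t\perp y\mid Z$.

(b) Let $t,t',y\notin Z$, and let $t$ be $d$-connected to $y$ given $Z$. Then so is $t'$ in either of two cases: a directed path from $t$ to $t'$ avoids $Z$; or $t$ and $t'$ have directed paths to the same $a\in Z$ that meet $Z$ only in $a$.

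(c) If $x-z-y$ is a chain, then $z\in\mathrm{An}(x,y)$. Every other $t\in\mathrm{An}(x,y)$ satisfies $t\perp x\mid z$ or $t\perp y\mid z$.

(d) If $x-z_i-y$ is a chain for $i=1,\dots,n$, the $z_i$ can be ordered so that every increasing triple of $x,z_1,\dots,z_n,y$ is a chain.

(e) Let all consecutive triples of the distinct nodes $x_0,\dots,x_n$ be chains, and let $0<j<n$. Then all increasing triples of $x_0,\dots,x_j$ are chains, or all those of $x_j,\dots,x_n$ are.

*Proof.* Part (a) is weak union followed by contraction. For (b), extend the connecting walk along the given paths.

For (c) and (d), each middle is a minimal separator, so it separates $x$ from $y$ in the moral graph of $\mathrm{An}(x,y)$. No other node can lie on both sides. A trek from $x$ to $y$ is a path of this moral graph and contains every middle. Each middle separates the part of the trek before it from the part after it.

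For (e), by (c) and symmetry we may assume $x_j\in\mathrm{An}(x_{j+1})$. Acyclicity and (c) then give $x_l\in\mathrm{An}(x_{l+1})$ for all $j\le l<n$. Let $j\le i<l<n$. A directed path from $x_i$ to $x_{l-1}$ avoids $x_l$, so (b) gives $x_i\perp x_{l+1}\mid x_l$. Induction with (a) gives $x_i\perp x_{l'}\mid x_l$ for all $l'>l$. These nodes are dependent because one is an ancestor of the other. ∎

### A1.2 Changes of Variables

**Lemma A2.** Let $\varphi$ be an analytic semialgebraic map on a connected open set $U$, and let $d=\dim\varphi(U)$. If $\theta$ has a positive density on $U$, the law of $\varphi(\theta)$ is equivalent to $d$-dimensional Hausdorff measure on $\varphi(U)$.

*Proof.* Outside a null set, the differential has its maximal rank $d$. There $\varphi$ is locally a submersion onto a $d$-dimensional manifold. The image of the remaining set has dimension less than $d$, by semialgebraic stratification (Bochnak et al., 1998). ∎

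Equivalent probability measures have the same sequences of events with probability tending to zero. So whether a statement about $\varphi(\theta)$ is generic depends only on $\varphi(U)$, up to sets of smaller dimension.

We say that some coordinates *vary freely* if their range has nonempty interior. A statement that is generic in freely varying coordinates is generic in $\theta$. Conversely, a statement about these coordinates that is generic in $\theta$ is generic on every open set they cover. We use both directions without further comment.

The next lemma is a uniform version of Steinhaus's theorem on sums of sets of positive measure.

**Lemma A3.** For every $c>0$ there are a power of two $n$ and constants $c',\ell>0$ with the following property. If $E_1,\dots,E_n\subseteq[0,1]$ have measure at least $c$, then $1_{E_1}*\dots*1_{E_n}\ge c'$ on some interval of length $\ell$.

*Proof.* Let $\phi_i(\xi)$ be the mean of $e^{-2\pi \mathrm i\xi x}$ over $E_i$. For $|\xi|\ge1$, the points $x\in[0,1]$ with $\xi x$ within $c/8$ of a given value modulo one have measure at most $c/2$. Hence $|\phi_i(\xi)|\le1-\kappa$ for some $\kappa=\kappa(c)>0$.

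Let $g$ be the normalized convolution. By Plancherel, $\|\phi_i\|_2^2\le1/c$. So the frequencies $|\xi|\ge1$ contribute at most $(1-\kappa)^{n-2}/c$ to $g$ in absolute value. Choose $n$ so that this is at most $1/(8n)$.

The other frequencies contribute a $2\pi$-Lipschitz function. Since $g$ is a density on $[0,n]$, its maximum is at least $1/n$. Thus $g\ge1/(2n)$ within distance $1/(8\pi n)$ of a maximizer. Take $c'=c^n/(2n)$. ∎

### A1.3 Loose Variables

Let $\mathcal X(G)$ be the Zariski closure of the set of matrices $\Sigma_S$, for a fixed $S$. It is irreducible, because $\Sigma_S$ is polynomial in $\theta$. It is invariant under rescaling the variables, and we count dimensions modulo rescaling. Deleting edges gives a subvariety, and a proper subvariety has smaller dimension.

Call $z\in S$ *loose* if $\mathcal X(G)$ is invariant under adding a constant to the variance of $z$.

**Lemma A4.**

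(a) The node $z$ is loose if it is not an ancestor of another node of $S$, or if it is a source with a single child.

(b) Let $z$ be loose. Add a leaf $z\to z'$ to $G$, and replace $z$ by $z'$ in $S$. A statement about $\Sigma_S$ that holds often in $G$ still holds often after this replacement.

(c) Let $S=\{x,z,y\}$. If $z$ is not loose, then $x-z-y$ is a chain of $G$.

(d) Let $S=\{t,a,b,y\}$, let $a-t-b$ be a chain of $G$, and let $a,b\in\mathrm{An}(y)$. If neither $a$ nor $b$ is loose, then $\mathcal X(G)$ is the variety of the diamond.

*Proof.* (a) In the first case, $\omega_z$ affects only the variance of $z$. In the second, let $z\to c$ have coefficient $\beta$. Increase $\omega_z$, and adjust $\beta$ and $\omega_c$ to keep $\beta\omega_z$ and $\beta^2\omega_z+\omega_c$ fixed.

(b) The new set of matrices lies in $\mathcal X(G)$, and its Euclidean closure contains the old set. Both sets are semialgebraic. So they have the same dimension, and the new set contains the old one up to a set of smaller dimension. Apply Lemma A2.

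(c) The variety is not the whole space, so $\dim\mathcal X(G)\le2$. By (a), after exchanging $x$ and $y$ if necessary, a directed path $P$ leads from $z$ to $y$ and avoids $x$. The variety $\mathcal X(P)$ consists of all matrices in which $x$ is uncorrelated with $z$ and $y$. It has dimension one, and $z$ is loose in it. Therefore $x$ is dependent on $z$ or $y$ in $G$, and hence on $y$.

Follow a trek from $x$ to $y$ until it first meets $P$, at a node $v$. Let $G_1$ be the union of this segment with $P$. In $G_1$ the nodes $x,y$ are dependent, so $\dim\mathcal X(G_1)\ge2$. Hence $\mathcal X(G)=\mathcal X(G_1)$. By (a), we must have $v=z$. Then $G_1$ is a trek through $z$, which proves the claim.

(d) A trek from $a$ to $b$ passes through $t$. Exchange $a$ and $b$ if necessary so that it is directed from $t$ to $b$. Then $b\notin\mathrm{An}(a)$, since a directed path from $b$ to $a$ would pass through $t$. Extend the trek by a directed path from $b$ to $y$. The new nodes are not in $\mathrm{An}(a,t,b)$, so the result is a trek $P$.

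We have $\mathcal X(P)\subseteq\mathcal X(G)\subseteq\mathcal W$, where $\mathcal W$ is the variety of $a\perp b\mid t$. The outer varieties have dimensions three and five, and $a$ is loose in both. Hence $\dim\mathcal X(G)=4$.

In particular, $y\perp\{a,t\}\mid b$ fails in $G$. So some node of $\mathrm{An}(a,t,b)$ has a directed path to $y$ that avoids $b$. Otherwise $X_y$ would be a multiple of $X_b$ plus a term independent of $(X_a,X_t,X_b)$. Take the last node of $\mathrm{An}(a,t,b)$ on that path as the top of a trek from $y$ to one of $a,t,b$.

Walk along this trek from $y$. Let $v$ be its first node on the part of $P$ from $a$ to $b$. Let $v'$ be the last node of $P$ met before $v$, and let $Q$ be the segment from $v'$ to $v$. Then $Q$ has an arrowhead at $v'$. If $v=b$, it also has one at $b$.

In $G_1=P\cup Q$, the path from $y$ through $Q$ to $a$ is open given $b$. Indeed, its only possible collider is $v$, which is then an ancestor of $b$, and $b$ can occur on it only as that collider. So $\mathcal X(G_1)\ne\mathcal X(P)$, and therefore $\mathcal X(G_1)=\mathcal X(G)$.

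Since $a$ is not loose, (a) shows that $v=a$ and that $a$ is not a sink of $G_1$. The two paths from $t$ to $y$ in $G_1$ thus contain $a$ and $b$, respectively, as non-colliders. So $t\perp y\mid a,b$ in $G_1$. Hence $\mathcal X(G)$ lies in the variety of the diamond, which also has dimension four. ∎

## A2 PROOFS FOR THE MAIN PAPER

### A2.1 For Lemma 1

Condition on $(G,V,S)$, which has positive probability. Given $\theta$, let $\nu$ be the largest probability with which the run on $S$ returns any one PAG. The two runs are independent, so they agree with probability at most $\nu$. Hence $\mathbb E[1-\nu]\to0$.

The run differs from $F_k(\Sigma_S)$ with probability at most $2(1-\nu)$. This proves the first claim, which also applies to $S=V$. Thus generically $F_k(\Sigma_S)=L(F_k(\Sigma_V),S)$ for all $S$. Take any DAG whose PAG on $V$ is $F_k(\Sigma_V)$. ∎

### A2.2 For Lemma 2

**Unconstrained triples.** Let $U_k$ be the set of points $(\rho_{xy},\rho_{xz},\rho_{yz})$ at which $F_k$ reports $x-z-y$. We show that its Lebesgue measure tends to zero.

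Otherwise, there is a positive definite point in every neighbourhood of which $U_k$ occurs often. Extend this point to $(x,y,z_1,z_2)$, taking $z_1,z_2$ to be conditionally independent copies of $z$ given $x,y$. Choose a box of positive definite matrices around the extension, of the form

$$\rho_{xy}\in I_0,\qquad \rho_{xz_1},\rho_{xz_2}\in I_1,\qquad \rho_{yz_1},\rho_{yz_2}\in I_2,\qquad \rho_{z_1z_2}\in I_3.$$

Along a subsequence, $U_k$ fills a fraction at least $\gamma>0$ of $I_0\times I_1\times I_2$. Apply Cauchy–Schwarz twice. A fraction at least $\gamma^4$ of the box then satisfies $(\rho_{xy},\rho_{xz_i},\rho_{yz_j})\in U_k$ for all $i,j$.

Let $\sigma$ exchange $\rho_{yz_1}$ and $\rho_{yz_2}$. It preserves this set and Lebesgue measure. The complete DAG realizes every positive definite matrix. So for large $k$, the set contains a matrix $M$ such that both $M$ and $\sigma M$ have witnesses.

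By Lemma A1(d), in each witness the triples $\{x,z_1,z_2\}$ and $\{y,z_1,z_2\}$ are chains, one with middle $z_1$ and the other with middle $z_2$. Passing from $M$ to $\sigma M$ leaves the first submatrix unchanged and relabels the second. So it changes exactly one of the two middles, a contradiction.

**General graphs.** Suppose $x-z-y$ is reported often in $G$ but is not a chain of $G$. By Lemma A4(c), $z$ is loose. Attach three leaves $z_1,z_2,z_3$ to $z$, with independent and identically distributed parameters.

By Lemma A4(b) and Jensen's inequality, the three chains $x-z_i-y$ are often reported together. By Lemma A1(d), a chain is then often reported on $\{z_1,z_2,z_3\}$. The correlations $\rho_{z_iz_j}=\rho_{zz_i}\rho_{zz_j}$ vary freely, which contradicts the first part. ∎

### A2.3 For Lemma 3

Call $-\log|\rho_{uv}|$ the *gap* between $u$ and $v$. In a DAG that is a single directed path, consecutive gaps take all positive values, and gaps add along the path.

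Up to rescaling and signs, the matrix of a true chain is determined by its two gaps. For a chain in any DAG these cover $(0,\infty)^2$, as one sees by keeping only the edges of a trek.

Let $\Gamma_k\subseteq(0,\infty)^2$ be the set of gaps at which the chain is reported. It is symmetric. By Lemma 2, it has measure bounded below on some bounded square. Changing the unit of gaps, we may assume $|\Gamma_k\cap[0,1]^2|\ge\gamma>0$.

**Step 1: a rectangle.** For $b,b'\in[0,1]$, put

$$E(b,b')=\{a\in[0,1]:(b,a)\in\Gamma_k,\ (a,b')\in\Gamma_k\}.$$

Let $c=\gamma^2/2$, and call $b,b'$ *linked* if $|E(b,b')|\ge c$. By Cauchy–Schwarz, the mean of $|E(b,b')|$ is at least $\gamma^2$. So linked pairs have measure at least $c$.

Let $w_j$ be the measure of the sequences $(b_0,\dots,b_j)$ whose consecutive terms are linked. Cauchy–Schwarz gives $w_{2j}\ge w_j^2$. With $n$ from Lemma A3, we obtain $w_{4n}\ge c^{4n}$.

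For such a sequence, consider the paths with gaps

$$b_0,a_1,b_1,\dots,a_{4n},b_{4n},\qquad a_i\in E(b_{i-1},b_i).$$

All their consecutive triples are reported as chains. For $j=1,\dots,4$, let $s_j$ be the sum of $a_i+b_i$ over $(j-1)n<i\le jn$. Whenever the path has a witness, Lemma A1(e) gives

$$(s_1,s_2)\in\Gamma_k\quad\text{or}\quad(s_3,s_4)\in\Gamma_k.\tag{1}$$

Fix the $b_i$, and push Lebesgue measure on the admissible $a_i$ forward to $(s_1,\dots,s_4)$. By Lemma A3, its density is at least $c'^4$ on a cube of side $\ell$. That cube contains one of finitely many grid cubes of side $\ell/2$.

Along a subsequence, one grid cube $J_1\times\dots\times J_4$ therefore works for a set of sequences $(b_i)$ whose measure is bounded below. The paths without a witness have vanishing measure, so (1) holds generically on this cube. In other words,

$$|(J_1\times J_2)\setminus\Gamma_k|\cdot|(J_3\times J_4)\setminus\Gamma_k|\to0 .$$

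Along a further subsequence, $\Gamma_k$ generically contains a fixed open rectangle.

**Step 2: small gaps.** Take the path $x\to z_1\to z_2\to z_3\to y$. Keep the two outer gaps near the centre of the rectangle and the two inner gaps below a small $\eta$.

Generically all three chains $x-z_i-y$ are reported. By Lemma A1(d), a chain is reported on $\{z_1,z_2,z_3\}$. By Lemma 2, its middle is $z_2$. So $\Gamma_k$ generically contains $(0,\eta)^2$.

**Step 3: all gaps.** For any $j$, take a path with $4j$ gaps in $(0,\eta)$ and split them into four blocks of $j$ gaps. The block sums cover $(0,j\eta)^4$ and generically satisfy (1). Hence $|(0,j\eta)^2\setminus\Gamma_k|^2\to0$. Thus every true chain is generically reported.

**Step 4: pairs.** The correlation of a dependent pair varies freely, and a generic correlation is a margin of a reported chain. So dependent pairs are generically reported as dependent.

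By invariance, all uncorrelated pairs receive the same output. Suppose that, along a subsequence, this output is "dependent". Consider the DAG

$$u\to v\to y\leftarrow z\leftarrow x\to z'\to y'\leftarrow v'\leftarrow u'.$$

Generically, all pairs of these nodes are dependent in the witness, and the chains among them are exactly the true ones.

If $z\in\mathrm{An}^*(y)$, then Lemma A1(c), applied to $u-v-y$, makes $z-v-u$ or $z-v-y$ a chain of the witness. Neither is a true chain. So the chain $x-z-y$ forces $z\in\mathrm{An}^*(x)$. Likewise $z'\in\mathrm{An}^*(x)$. But the chain $z-x-z'$ gives $x\in\mathrm{An}^*(z,z')$, which contradicts acyclicity.

**Step 5: remaining separations.** Suppose $u\perp v\mid z$ in $G$, where $u,v$ are not dependent. Then $z$ is not dependent on both, since two treks to $z$ would connect $u,v$ either marginally or given $z$. The separation now follows in the witness from Step 4, composition and weak union. ∎

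### A2.4 For Lemma 4

Give each $u\in V$ two new parents $w_u,w_u'$ that have no other neighbours. This does not change the set of matrices $\Sigma_V$. By Lemma A2, it suffices to consider a generic witness for the enlarged graph, to which Lemma 3 applies.

The nodes $w_u$ and $u$ are dependent in the witness. If $u\in\mathrm{An}^*(v)$, then $w_u$ and $v$ are also dependent there. So they are dependent in the enlarged graph, which means $u\in\mathrm{An}_G(v)$.

Under the condition of part 2, both $w_u-u-v$ and $w_u'-u-v$ are true chains. They are therefore chains of the witness. If $u\notin\mathrm{An}^*(v)$, Lemma A1(c) makes $u$ a common ancestor of $w_u$ and $w_u'$. This contradicts $w_u\perp^*w_u'$. ∎

### A2.5 For Lemma 5

Suppose the diamond on $(t,a,b,y)$ is reported often in $G$. By Lemma 1, so is the chain $a-t-b$. It is a true chain by Lemma 2, and Lemmas 3 and 4 apply.

In any witness with this diamond, $t$ is an ancestor of $a$ or $b$, say of $b$. Since $\{a,b\}$ is a minimal separator, $a,b\in\mathrm{An}^*(t,y)$. Acyclicity gives $b\in\mathrm{An}^*(y)$. Hence $t\in\mathrm{An}^*(y)$, and so $a\in\mathrm{An}^*(y)$. By Lemma 4, $a,b\in\mathrm{An}_G(y)$.

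If $a$ or $b$ were loose, Lemma A4(b) would let us replace it by a leaf. The same argument would make that leaf an ancestor of $y$, which is impossible. Lemma A4(d) now shows that the four variables vary freely in $\mathcal C_{\rm dia}$. The claim follows from Lemma A2. ∎

### A2.6 For Lemma 6

We suppress $k$ and write $\tau=(r,q)$. Let $f(p,\tau)\in\{0,1\}$ indicate that $t\perp y\mid a,b$ is reported.

All witnesses below satisfy Lemmas 3 and 4. In particular, a node of $G$ on a directed witness path from $u$ to $v$ is a true descendant of $u$ and a true ancestor of $v$. This verifies the conditions on paths in each use of Lemma A1(b).

**Step 1: the report does not depend on $p$.** Consider the DAG

$$\{t,u\}\to\{a,b\},\qquad w\to a,\qquad \{a,b\}\to y,\tag{2}$$

where an arrow between sets stands for all edges between them. Both $t$ and $w$ lie in $\mathrm{An}^*(a)$. By Lemma A1(b), $t\perp^*y\mid a,b$ holds exactly when $w\perp^*y\mid a,b$ does. With $\alpha=\rho_{wa}$, we therefore have, generically,

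$$f(p,\tau)=f((\alpha,0),\tau).\tag{3}$$

Every positive definite $2\times2$ matrix is the sum of a matrix $ll^\top$ and a positive diagonal matrix. So $(p,\alpha,\tau)$ covers the open set on which $\tau$ is admissible and

$$\begin{pmatrix}1-\alpha^2&r\\ r&1\end{pmatrix}-pp^\top\succ0.$$

Any two admissible values $\alpha,\alpha'$ can be combined with all sufficiently small $p$. Thus (3) gives $f((\alpha,0),\tau)=f((\alpha',0),\tau)$ generically.

Set $s(\tau)=1$ if $f((\alpha,0),\tau)=1$ for more than half of the admissible $\alpha$, and $s(\tau)=0$ otherwise. Then $f=s(\tau)$ generically on $\mathcal C_{\rm ins}$. The same holds on $\mathcal C$, since every admissible $p$ can be combined with all small $\alpha$.

Now delete $u$ from (2). Equation (3) still holds generically. The quadruple $(t,a,b,y)$ covers $\mathcal C_{\rm dia}$, and $(w,a,b,y)$ varies freely in $\mathcal C_{\rm ins}$. So $f=s(\tau)$ generically on $\mathcal C_{\rm dia}$ as well. By Lemma 5, $s=1$ often.

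**Step 2: the report does not depend on the length of $q$.** Add a leaf $y\to y'$ to (2). By Lemma A1(a) with $N=\{y\}$, the separation $t\perp^*y\mid a,b$ implies $t\perp^*y'\mid a,b$. Lemma A1(b) gives the converse. So, generically in $(r,q)$ and $\lambda=\rho_{yy'}\in(-1,1)$,

$$s(r,\lambda q)=s(r,q).\tag{4}$$

**Step 3: the report does not depend on $q$.** Consider the DAG

$$\{t,u\}\to\{a,b\},\qquad\{a,b,u'\}\to\{c,d\},\qquad\{c,d\}\to y .$$

After standardizing, let $q_c,q_d$ be the regression vectors of $c,d$ on $(a,b)$. Let $r'=\rho_{cd}$, and let $\gamma$ be the regression vector of $y$ on $(c,d)$. The regression vector of $y$ on $(a,b)$ is then $\gamma_1q_c+\gamma_2q_d$.

The coordinates $(p,r,q_c,q_d,r',\gamma)$ cover an open set that contains all admissible points with $q_c=q_d=0$. Each of the following quadruples varies freely in $\mathcal C$: $(t,a,b,v)$ for $v\in\{c,d,y\}$, and $(v,c,d,y)$ for $v\in\{t,a,b\}$. Step 1 and Lemma A1(a), with $N=\{c,d\}$, give generically

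$$s(r,q_c)=s(r,q_d)=s(r',\gamma)=1\ \Longrightarrow\ s(r,\gamma_1q_c+\gamma_2q_d)=1.\tag{5}$$

Take admissible $(r,q_1,q_2,q,r',\gamma)$ with $q_1,q_2$ linearly independent and $\gamma_1\gamma_2\ne0$. For small $\lambda\ne0$, define $\lambda_1,\lambda_2$ by

$$\lambda q=\gamma_1\lambda_1q_1+\gamma_2\lambda_2q_2 .$$

The pair $(\lambda_1,\lambda_2)$ can replace $q$ as a system of coordinates. So $(r,q,\lambda)$, each $(r,q_i,\lambda_i)$, and $(r,\lambda_1q_1,\lambda_2q_2,r',\gamma)$ all vary freely. Applying (4) three times and (5) once, we find that generically

$$s(r,q_1)=s(r,q_2)=s(r',\gamma)=1\ \Longrightarrow\ s(r,q)=1 .$$

The premise $s(r',\gamma)=1$ involves separate variables and has probability bounded below. It can therefore be dropped.

Let $\mu(r)$ be the fraction of admissible $q$ with $s(r,q)=1$. We have shown that $\mu^2(1-\mu)\to0$ in measure. Hence, generically, $s(r,q)=1$ exactly when $r\in R:=\{\mu>1/2\}$. The set $R$ has measure bounded below. Changing the sign of $b$ shows that $R=-R$.

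**Step 4: the report does not depend on $r$.** Consider the DAG

$$t\to a\to a'\to y,\qquad t\to b\to b'\to y,$$

with $\rho=\rho_{ab}$, $\lambda=\rho_{aa'}$ and $\lambda'=\rho_{bb'}$ in $(0,1)$. Each choice of one inner node from each branch gives, with $t$ and $y$, a quadruple that varies freely in $\mathcal C_{\rm dia}$. So, generically, such a pair separates $t$ from $y$ in the witness exactly when its correlation lies in $R$.

Suppose $t\perp^*y\mid a',b'$. Lemma A1(b) gives $\{t,a,b\}\perp^*y\mid a',b'$. Lemma 3 gives $a'\perp^*\{t,b\}\mid a$ and $b'\perp^*\{t,a\}\mid b$, and so $t\perp^*\{a',b'\}\mid a,b$. Lemma A1(a) yields $t\perp^*y\mid a,b$. Thus, generically,

$$\lambda\lambda'\rho\in R\ \Longrightarrow\ \rho\in R.\tag{6}$$

Suppose instead that $t\perp^*y\mid a',b$ and $t\perp^*y\mid a,b'$. The first statement gives $a\perp^*y\mid a',b$ by Lemma A1(b). Since $b'\perp^*\{a,a'\}\mid b$, composition and weak union give $a\perp^*y\mid a',b,b'$. By symmetry, $b\perp^*y\mid a,a',b'$. Intersection gives $\{a,b\}\perp^*y\mid a',b'$, and Lemma A1(b) gives $t\perp^*y\mid a',b'$. Thus, generically,

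$$\lambda\rho\in R\ \text{ and }\ \lambda'\rho\in R\ \Longrightarrow\ \lambda\lambda'\rho\in R.\tag{7}$$

Choose $r_1<1$ such that $R\cap(0,r_1)$ has measure bounded below. By (6),

$$|R\cap(0,r_1)|\cdot|(r_1,1)\setminus R|\to0,$$

so $R$ generically contains $(r_1,1)$. On the set where $\lambda\rho,\lambda'\rho>r_1$, the product $\lambda\lambda'\rho$ covers $(r_1^2,1)$. By (7), $R$ generically contains this interval too.

Iterating shows that $s=1$ generically. This proves the lemma for $\mathcal C$, $\mathcal C_{\rm dia}$ and $\mathcal C_{\rm ins}$.

**Step 5: independent parents.** Consider the DAG

$$a\to t\leftarrow b,\qquad a\to a',\qquad b\to b',\qquad u\to\{a',b'\}\to y .$$

The quadruple $(t,a',b',y)$ varies freely in $\mathcal C$. The quadruples $(a,a',b',y)$ and $(b,b',a',y)$ vary freely in $\mathcal C_{\rm ins}$. So, generically, $\{t,a,b\}\perp^*y\mid a',b'$.

As in Step 4, Lemma 3 gives $t\perp^*\{a',b'\}\mid a,b$. Lemma A1(a) yields $t\perp^*y\mid a,b$. Since $(t,a,b,y)$ covers $\mathcal C_{\rm ind}$, the proof is complete. ∎

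### A2.7 For Lemma 7

**Every true separation is reported.** Let $t$ be neither a descendant nor a parent of $v$. We show that generically $t\perp^*v\mid\mathrm{Pa}(v)$. We use induction on the number of parents, for all DAGs at once. Lemma 3 covers at most one parent.

Let $\mathrm{Pa}(v)=\{a,b\}$. The parameters of $v$ do not affect $\Sigma_{\{t,a,b\}}$, and they make $q$ cover its whole range. There are three cases.

- One of $t-a-b$ and $t-b-a$ is a chain, or at most one pair among $t,a,b$ is dependent. Then some $Z\subseteq\{a,b\}$ with $|Z|\le1$ separates $t$ from $\{a,b,v\}\setminus Z$ in $G$. Use Lemma 3, composition and weak union.
- The triple $a-t-b$ is a chain. Then $(t,a,b,v)$ varies freely in $\mathcal C_{\rm dia}$, and Lemma 6 applies.
- The triple forms no chain and has at least two dependent pairs. By Lemma A4(c), all three nodes are loose for $S=\{t,a,b\}$. Changing their variances rescales the nonzero correlations independently, so these vary freely. Up to exchanging $a$ and $b$, the quadruple varies freely in $\mathcal C$, $\mathcal C_{\rm ins}$ or $\mathcal C_{\rm ind}$. Lemma 6 applies again.

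Now let $v$ have at least three parents, among them $a$ and $b$. Replace the edges $\{a,b\}\to v$ by $\{a,b\}\to h\to v$, with a new node $h$. This does not change the set of matrices $\Sigma_V$. Let $Z$ and $N$ be the old and new parent sets of $v$.

The two-parent case for $h$, with composition and weak union, gives $t\perp^*h\mid Z$. The induction hypothesis for $v$ gives $\{t,a,b\}\perp^*v\mid N$. Lemma A1(a) yields $t\perp^*v\mid Z$.

By composition, the witness satisfies the local Markov statements of $G$. It therefore satisfies all separations of $G$.

**Every reported separation is true.** Subdivide each edge of $G$. Then give each node $u$ of the subdivided graph a new parent $w_u$ with no other neighbours. The resulting DAG $G'$ has the same set of matrices $\Sigma_V$. Generically it has a witness that satisfies Lemmas 3 and 4 and all separations of $G'$.

Let $u\to v$ be an edge of the subdivided graph. It is the only directed path from $u$ to $v$. So $u$ is the only parent of $v$ in $G'$ that is dependent on $w_u$.

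We have $w_u\perp^*v\mid\mathrm{Pa}_{G'}(v)$. Choose a minimal separating subset $Z$ of these parents. If $u\notin Z$, then $w_u\perp^*Z$, and contraction gives $w_u\perp^*v$. This contradicts Lemma 3. Hence $u\in Z\subseteq\mathrm{An}^*(w_u,v)$.

Lemma 4 excludes $u\in\mathrm{An}^*(w_u)$, so $u\in\mathrm{An}^*(v)$. It also shows that a directed witness path from $u$ to $v$ has no inner node in $G'$.

Each edge of $G$ thus corresponds to a directed witness path with no inner node in $V$. Substituting these paths turns every connecting walk of $G$ into a connecting walk of the witness. So $F_k(\Sigma_V)=L(G,V)$ generically, and Lemma 1 extends this to all subsets. ∎

### A2.8 For Theorems 1 and 2

Suppose one of the theorems fails for some $\delta$. Then there are algorithms $\mathcal A_k$ with $\mathrm{inc}(\mathcal A_k)\to0$ whose commitment and relevant error probability are both at least $\delta$.

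Up to isomorphism, there are countably many triples $(G,T,S)$. Finitely many of them carry all but $\delta/2$ of the mass of $\pi$. By Lemma 1, $F_k$ therefore often reports a chain, or a diamond respectively, for some fixed $G$ and $S$.

In the first case, Lemma 4 shows that for every $(G,T)$, generically, all directed edges of $F_k(\Sigma_T)$ are true ancestral relations. In the second, Lemma 7 shows that generically $F_k(\Sigma_T)=L(G,T)$.

Lemma 1 transfers these conclusions to the blind runs. By dominated convergence over $(G,T,S)$, the error probability tends to zero along a subsequence. This is a contradiction. ∎

### A2.9 For Proposition 1

**Parts 1 and 2.** Use the algorithm of Section 1.1. With a shared sample, sort by the absolute value of the first entry of each normalized column. Without rescaling, take $m=\infty$ and sort by variance. Split the range of the key into three intervals.

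Ties have probability zero, so $\mathrm{inc}=0$. With positive probability, $S=T$ consists of four independent variables, of which two fall in the first bin and one in each of the others. The output is then a diamond, and its two directed edges are false. Likewise, three variables in one bin give a chain.

**Part 3.** The *1-closure* $C(G)$ joins every pair of nodes that cannot be separated by at most one node. The edge is directed if one node is an ancestor of the other, and bidirected otherwise. It is a maximal ancestral graph with the same separations as $G$ given at most one node (Kocaoglu, 2023, Lemmas 3.6 and 3.8). Replace its bidirected edges by hidden parents.

We claim that $C(G)$ has no minimal separator $Z$ with $|Z|\ge2$. Suppose $Z$ is one, for the pair $x,y$. Then $x,y$ are dependent in $G$. List $x$, all middles between $x$ and $y$, and $y$ in their order along a trek. None of them lies in $Z$.

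If a node $u$ separated two consecutive members of this list, it would lie between them on the trek. Each middle separates the earlier part of the trek from the later part. So at most two applications of Lemma A1(a) would make $u$ a further middle, which is impossible.

Consecutive members are therefore adjacent in $C(G)$. They lie in $\mathrm{An}(x,y)$, so they give a path in its moral graph that avoids $Z$. This contradiction proves the claim.

A PAG is determined by its adjacencies and one separating set for each nonadjacent pair (Zhang, 2008). By the claim, $L(C(G),S)$ is therefore determined by the separations of $G$ within $S$ given at most one node.

Let the algorithm return $L(C(G),S)$ whenever its input is faithful to $L(G,S)$ for some $G$, and fail otherwise. This is well defined. Since almost all parameters are faithful, $\mathrm{inc}=0$. The algorithm returns true chains but never a diamond. Hence $\mathrm{com}_3>0$ and $\mathrm{err}>0$. ∎
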